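# ON THE SLOWEST RATE OF CONVERGENCE OF SPATIAL BIRTH-AND-DEATH PROCESSES WITH LOCAL INTERACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial birth-and-death process on $[0,L]^d$, $d\ge2$, with unit death rate and bounded birth intensity converges at an exponential rate of at least $\exp(-CL^d)$. For reversible processes of finite range, $L^d$ can be replaced by $L^{d-1}$. We show that almost no improvement is possible without reversibility. We construct attractive, spatially inhomogeneous birth intensities, with two prescribed positive values and a fixed, sufficiently large range, whose rate is at most $\exp(-L^d/\psi(L))$. Here $\psi$ grows more slowly than every iterated logarithm. On suitably chosen subsets of the cube, a single translation invariant intensity does the same.

*Key words and phrases:* Attractive processes, finite range interaction, lower bounds, rate of convergence, spatial birth-and-death processes.

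## 1. Introduction

Let $S$ be a subset of $[0,L]^d$. Consider a spatial birth-and-death process on $S$ in which each point dies at unit rate and new points appear with bounded intensity. Building on Preston (1977), Møller (1989) bounded the distance to equilibrium by waiting until two copies of the process are both empty. The argument uses no information about where births take place, and it remains the basis of general results (Lavancier *et al.* (2022)). However, the waiting time is exponential in the volume of $S$. We ask whether a much better bound holds when the interaction has finite range and the birth intensity is bounded away from zero.

There are good reasons to expect one. The familiar processes that need time $\exp(cL^d)$ either have mean-field interaction or, like the contact process, have no spontaneous births (Mountford (1999)). Reversible spin systems with finite range and positive rates relax in time $\exp(CL^{d-1})$ (see Martinelli (1999) and Berger *et al.* (2005)), and the Ising model attains this order (Thomas (1989)). Repulsive Gibbs point processes at low activity converge much faster (see Göbel *et al.* (2026)). Slow non-reversible systems are given by Toom (1980), Gács (2001) and Lake and Ro (2025). But to my knowledge no lower bound close to volume order has been published for a continuous time process with finite range and positive rates, attractive or not.

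Section 2 records the volume order bound and its improvement for reversible processes. Section 3 shows that, for a sufficiently large fixed range and $d\ge2$, the volume order bound is optimal up to a factor $\exp\{C(\log^*L)^2\}$ in the exponent. Here $\log^*L$ is the number of logarithms needed to reduce $L$ to at most 1. The examples are attractive and homogeneous in time. They are inhomogeneous in space, either through the intensity or through the shape of $S$.

## 2. Convergence by extinction and by reversibility

Fix $d\ge2$ and $0<b_0<b_1$. Let $S\subseteq[0,L]^d$ be a Borel set of volume $|S|>0$, and write $0$ for the empty configuration. In a finite configuration $x$, each point dies at rate 1 and a point is born in $d\xi$ at rate $b(x,\xi)d\xi$, where $b$ is measurable and

$$b_0\le b(x,\xi)\le b_1. \tag{2.1}$$

We say that $b$ has *range* $R$ if $b(x,\xi)$ depends on $x$ only through its points within distance $R$ of $\xi$. It is *attractive* if it is increasing in $x$. It is *reversible* if $p(x\cup\xi)=b(x,\xi)p(x)$ for some positive measurable function $p$.

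We construct the process by thinning. *Proposals* $(\xi,s,l,a)$ form a Poisson process on $S\times\mathbb R\times(0,\infty)\times[0,b_1]$ with intensity $d\xi\,ds\,e^{-l}dl\,da$. A proposal is alive during $[s,s+l)$, and it is accepted into the process $X$ if $a\le b(X(s-),\xi)$. Proposals with $a\le b_0$ are always accepted and are called *free*.

Let $Q_t$ be the transition kernel, $\nu$ the equilibrium distribution, and $\Pi_i$ the law of the Poisson process on $S$ with intensity $b_i$. The construction shows that $\nu$ lies stochastically between $\Pi_0$ and $\Pi_1$. It preserves inclusion of configurations when $b$ is attractive. With $\|\cdot\|$ denoting the supremum over events, define the *rate of convergence*

$$\lambda(b)=\liminf_{t\to\infty}\,-\frac1t\log\|Q_t(0,\cdot)-\nu\|. \tag{2.2}$$

The next theorem is included for comparison. Part (a) is the Preston–Møller argument, and part (b) adapts a known lattice argument.

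**THEOREM 2.1.** *Assume (2.1) and $L\ge1$.*

(a) *We have $\lambda(b)\ge\exp(-b_1|S|)$.*

(b) *If $b$ is reversible and has range $R$, then $\lambda(b)\ge\exp(-CL^{d-1})$, where $C=C(d,b_1,R)$.*

PROOF. (a) Run two copies, started from $0$ and from $\nu$, inside the same set of living proposals. They agree from the first time $T$ at which no proposal is alive. The number of living proposals is a stationary immigration-death process. It has spectral gap 1, and its equilibrium $\pi$ satisfies $\pi_0=e^{-b_1|S|}$. If $f(0)=0$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_\pi f\ge\pi_0\pi(f^2)$. Hence the semigroup killed at $0$ has norm at most $e^{-\pi_0t}$, and $P(T>t)\le e^{-\pi_0t}$.

(b) For $S'\subseteq S$, let $\nu'$ have density proportional to $p$ with respect to the unit Poisson process on $S'$. Put $e_f(x)=\sum_{\xi\in x}(f(x)-f(x\setminus\xi))^2$. Let $\Lambda(\ell)$ be the least constant such that $\operatorname{Var}_{\nu'}f\le\Lambda(\ell)\nu'(e_f)$ for all bounded $f$ and all $S'$ contained in an axis-parallel cube of side $\ell$.

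Let $U$ be the part of $S'$ within distance $R$ of the $d$ hyperplanes bisecting that cube. Write $\sum_y$ for the sum over $x\setminus U\subseteq y\subseteq x$. The multivariate Mecke formula and (2.1) give

$$\int\sum_yg(y)\,\nu'(dx)\le e^{b_1|U|}\nu'(g),\qquad g\ge0. \tag{2.3}$$

Delete the $n$ points of $x\cap U$ in uniformly random order. A given transition $y\to y\setminus\xi$ is used with probability at most $1/n$. By Cauchy–Schwarz, therefore, $(f(x)-f(x\setminus U))^2\le\sum_ye_f(y)$.

Conditionally on $U$ being empty, $\nu'$ is a product over $2^d$ subcubes. Let $c$ be the conditional mean of $f$, and put $g(y)=1\{y\cap U=\emptyset\}(f(y)-c)^2$. Tensorization of the variance gives $\nu'(g)\le\Lambda(\ell/2)\nu'(e_f)$. Applying (2.3) to $e_f$ and to $g$, we obtain

$$\Lambda(\ell)\le2\exp(2dRb_1\ell^{d-1})\{1+\Lambda(\ell/2)\}.$$

For $\ell\le2R$ we have $U=S'$, and the term $\Lambda(\ell/2)$ is absent. Iteration gives $\Lambda(L)\le\exp(CL^{d-1})$. Since $\nu(e_f)$ is the Dirichlet form of the process and $0$ is an atom of $\nu$, the assertion follows. □

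*Remarks.* (i) Under (2.1), conditions (2.10), (3.6) and (3.7) of Møller (1989) hold. We proved (a) directly because those conditions alone do not ensure geometrical convergence. The simple process with $\beta_n=1$ and $\delta_n=1+3/n$ satisfies them. Its equilibrium gives mass of order $t^{-2}$ to $[2t,\infty)$, whereas the process started at $0$ is there at time $t$ with exponentially small probability.

(ii) Very short ranges cannot produce slow convergence. Let $v_R$ be the volume of a ball of radius $R$. A disagreement between two coupled copies dies at rate 1 and creates new ones at rate at most $(b_1-b_0)v_R$. Hence $\lambda(b)\ge1-(b_1-b_0)v_R$ (cf. Garcia and Kurtz (2006)).

## 3. On the slowest rate of convergence of processes with finite range

We state the results first and prove the two theorems at the end of the section. Put

$$\varepsilon_L=\exp\bigl\{-L^de^{-C(\log^*L)^2}\bigr\}.$$

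**THEOREM 3.1.** *Let $d\ge2$ and $0<b_0<b_1$. There exist $R$, $C$ and $L_0$, depending only on $d,b_0,b_1$, with the following property. For every $L\ge L_0$ there is an attractive, spatially inhomogeneous birth intensity $b$ on $[0,L]^d$, with range $R$ and values in $\{b_0,b_1\}$, such that*

$$\lambda(b)\le\varepsilon_L \tag{3.1}$$

*and*

$$\|\Pi_1Q_t-\Pi_0Q_t\|\ge\exp\{-\varepsilon_L(t+1)\}\quad\text{for all }t\ge0. \tag{3.2}$$

**THEOREM 3.2.** *Let $d\ge2$ and $0<b_0<b_1$. There are constants $C,L_0$ and an increasing function $\phi$ of finite configurations in $\mathbb R^d$, with values in $\{b_0,b_1\}$ and depending only on the points in a fixed ball, with the following property. For every $L\ge L_0$ there is a finite union of cubes $S\subseteq[0,L]^d$ on which $b(x,\xi)=\phi(x-\xi)$ satisfies (3.1).*

**COROLLARY 3.1.** *Let $R$ be as in Theorem 3.1. Let $\lambda_L$ be the infimum of $\lambda(b)$ over all intensities on $[0,L]^d$ of range $R$ satisfying (2.1), or over the attractive ones. Write $\log_j$ for the $j$-fold logarithm. Then for every $j$ and all sufficiently large $L$,*

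$$L^d/\log_jL\le\log(1/\lambda_L)\le b_1L^d.$$

PROOF OF COROLLARY 3.1. For large $L$ we have $\log^*L\le j+2+\log_{j+2}L$, so $(\log^*L)^2=o(\log_{j+1}L)$. Now combine Theorems 2.1(a) and 3.1. □

*Remarks.* (i) The laws $\Pi_0$ and $\Pi_1$ satisfy the condition on initial distributions in Theorem 3.1 of Møller (1989). By (3.2), any estimate $cr^t$ for them must have $r\ge e^{-\varepsilon_L}$. Moreover, the two processes remain almost mutually singular for all $t$ much smaller than $1/\varepsilon_L$. This holds however close $b_1/b_0$ is to 1, with $R$ depending on $b_0$ and $b_1$.

(ii) Reliable computation by majority voting goes back to von Neumann (1956). Hierarchies in which each system simulates a more reliable one are due to Tsirelson (1978), whose rules vary in space and time, and to Gács (2001), whose rules are homogeneous. The placement in Lemma 3.2 follows the idea of the layouts of Leiserson (1980) and Valiant (1981). The extra randomization in Lemma 3.1 is in the spirit of Liggett *et al.* (1997). The main new step is Lemma 3.4. It uses only increasing rules and no clock, and it multiplies the exponent of the fault probability by a factor proportional to the increase in volume.

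(iii) Three questions are not settled here: whether the factor $\exp\{C(\log^*L)^2\}$ can be removed, what happens for $d=1$, and what happens for translation invariant intensities on the whole cube.

The idea of the proof is to store one bit in $n$ latches. A circuit computes their approximate majority and sends it back to all of them. Such a circuit is easily disturbed, since the signal passes through a single wire. Each latch therefore listens only at rare random times of its own. To change the bit, the noise must then disturb either a fixed fraction of the latches or the circuit on very many occasions. This works for $n$ up to an exponential in the reliability exponent of the components, so about $\log^*L$ repetitions fill the cube.

We begin with three definitions.

A *network* is a finite directed graph, loops allowed, in which each vertex has at most four incoming and two outgoing edges. Each vertex $v$ is a gate or a coin. A *gate* carries a non-constant increasing Boolean function $F_v$ of its inputs. A *coin* has no inputs and carries a *rest value* $c_v\in\{0,1\}$ and a *strength* $u_v>0$. A gate that copies a single input is a *relay*. The network is *placed with side* $\ell$ if its vertices are assigned sites of $\{1,\dots,\ell\}^d$, at most $\Delta=6d+1$ to a site, so that the ends of each edge are within distance 1. Distances between lattice points are taken in the maximum norm.

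A *scale* is a triple $(u,\rho,m)$, with $m$ a positive integer, such that

$$u\ge\rho\ge\rho_*,\qquad Hm\le D,\qquad\text{where }D=e^{u/20}. \tag{3.3}$$

We also put $W=20\rho^2u$. The constants $H$ and $\rho_*$ depend only on $d$. The integer $H$ is fixed in Lemma 3.2. Then $\rho_*$ is taken so large that the numerical inequalities below follow from (3.3).

Consider a network with strengths in $[u,W]$. Time is counted in integer *steps*. A *run* at this scale consists of independent random elements $\omega_v(t)$, indexed by vertices and $t\in\mathbb Z$, and, for each *sign* $i\in\{0,1\}$, events called "$v$ is *right* at $t$". These events need not be determined by the $\omega$'s. A gate $v$ is *driven* at $t$ if $t<0$, or if $F_v$ equals $i$ when the inputs that are right at $t$ are set to $i$ and the others to $1-i$. For each sign we require the following, with events $B_v(t)$ and $A_v(t)$ that are determined by $\omega_v(s)$, $t-D\le s\le t$.

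- **(R1)** For a gate, $P(B_v(t))\le e^{-W}$. If $v$ is driven throughout $[t-m,t-1]$ and $B_v(t)$ does not occur, then $v$ is right at $t$.
- **(R2)** For a coin with $c_v=i$, $P(B_v(t))\le e^{-u_v}$. If $B_v(t)$ does not occur, then $v$ is right at $t$.
- **(R3)** For a coin with $c_v\ne i$, $P(A_v(t))\ge e^{-\rho u_v}$. If $A_v(t)$ occurs, then $v$ is right throughout $[t-Hm,t]$.

An occurrence of $B_v(t)$ is a *fault* of $v$ at $t$. The sign is suppressed in the notation.

Networks are realized by birth-and-death processes as follows. Put $\eta=b_1-b_0$, $\theta=b_0+\eta/2$ and $h=\eta/(8b_1)$, and identify step $t$ with the time interval $[th,(t+1)h)$. Given $\kappa>0$, assign disjoint cells $S_v\subseteq S$ to the vertices, with volume $z_v=\kappa W$ for a gate and $z_v=\kappa u_v$ for a coin. Let $\sigma_v(x)$ be the indicator that $x$ has at least $\theta z_v$ points in $S_v$. Define the attractive intensity

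$$b(x,\xi)=\begin{cases}b_{F_v(\sigma(x))}&\text{if }\xi\in S_v\text{ and }v\text{ is a gate},\\ b_{c_v}&\text{if }\xi\in S_v\text{ and }v\text{ is a coin},\\ b_0&\text{otherwise.}\end{cases} \tag{3.4}$$

Let $X^i$ accept the proposals with $a\le b_i$ before time 0, and use (3.4) afterwards. Then $X^i(0)$ has law $\Pi_i$, and $X^0\subseteq X^1$.

**LEMMA 3.1.** *There exist $\kappa$ and a scale, depending only on $d,b_0,b_1$, such that the following holds for every network with strengths in $[u,W]$. Call $v$ right at $t$, for the sign $i$, if $\sigma_v(X^i)=i$ throughout step $t$. On an enlarged probability space, this defines a run.*

PROOF. Consider one cell, of volume $z$. Call a proposal born in step $t$ *long* if it is alive at time $(t+m+1)h$, and *short* otherwise. Put

$$\alpha=\log\{1+(e-1)e^{-h}\}\in(0,1),\qquad\zeta=2b_1e^{-mh},\qquad\gamma=\frac{\eta}{4(m+2)}.$$

Choose $m\ge2$ so large that

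$$\zeta\Bigl(1+\frac2{1-\alpha}\Bigr)\le\gamma,\qquad b_1(1-e^{-h})\sum_{k=1}^m(e^{-kh}-e^{-mh})\ge b_1-\frac\eta4. \tag{3.5}$$

The second condition can be met because its left side tends to $b_1e^{-h}\ge b_1-\eta/8$.

We first control the long proposals. Let $O_t$ count the proposals born before $(t+1)h$ and alive at $(t+m+1)h$. All of these are long. Every long proposal alive during step $t$ is counted by one of $O_{t-m-1},\dots,O_t$. Put $q=e^{-\zeta z}$, and assume $z$ is so large that $q\le1/3$.

The variable $O_t$ is Poisson with mean $\zeta z/2$. Given the past, $O_{t+1}$ is the sum of a binomial variable with parameters $O_t$ and $e^{-h}$, and an independent Poisson variable with mean at most $\zeta z/2$. Hence

$$Ee^{O_t}\le1/q,\qquad E(e^{O_{t+1}}\mid O_s,\ s\le t)\le e^{\alpha O_t}/q.$$

Let $I_t$ be the maximum of $1\{O_t\ge\gamma z\}$ and an independent Bernoulli variable with mean $q$. With $M=q^{-2/(1-\alpha)}$, we claim that for $t\ge t_0$,

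$$E(e^{O_t}\mid I_{t_0},\dots,I_{t-1})\le M.$$

This holds for $t=t_0$. Suppose it holds for $t$. By (3.5), $Me^{-\gamma z}\le q$, so the conditional probability of $I_t=1$ lies in $[q,2q]$. Both values of $I_t$ thus have conditional probability at least $q$, and conditioning also on $I_t$ raises the bound to at most $M/q$. By Jensen's inequality, the bound for $t+1$ is $(M/q)^\alpha/q\le M$. This proves the claim.

Since $t_0$ is arbitrary, $(I_t)_{t\in\mathbb Z}$ is stochastically dominated by independent Bernoulli variables $I_t^*$ with mean $2q$. Realize $I_t^*\ge I_t$ using only the long proposals of the cell and fresh randomness. Let $\omega_v(t)$ consist of $I_t^*$ and the short proposals born in the cell in step $t$. These elements are independent. If $I^*$ vanishes on $[t-m-1,t]$, then fewer than $\eta z/4$ long proposals are alive during step $t$.

In the situations of (R1) and (R2), a proposal born in steps $t-m,\dots,t-1$ is accepted exactly when $a\le b_i$.

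For $i=1$, declare a fault if fewer than $\theta z$ short proposals born in those steps are alive at time $(t+1)h$. By (3.5), their number is Poisson with mean at least $(\theta+\eta/4)z$.

For $i=0$, count the short proposals born in step $t$ together with the free short proposals alive at time $th$. This number is Poisson with mean at most $(b_0+\eta/8)z$. Declare a fault if it is at least $(b_0+\eta/4)z$, or if $I^*$ does not vanish on $[t-m-1,t]$.

In both cases $v$ is right at $t$ when there is no fault. By Poisson tail bounds, there are $\kappa$ and $z_0\ge1$ such that a fault has probability at most $e^{-z/\kappa}$ for all $z\ge z_0$. This gives (R1) and (R2).

For (R3) with $i=1$, require that in each step $s\in[t-Hm-1,t-1]$ at least $\theta z$ free short proposals are born that are alive at time $(s+2)h$. For $i=0$, require that in the steps $[t-(H+1)m-1,t]$ no short proposal is born and $I^*$ vanishes. Each event makes the coin right throughout $[t-Hm,t]$. Each has probability at least $e^{-C_1z}$, with $C_1$ independent of $z\ge z_0$.

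Finally put $\rho=\max(\rho_*,C_1\kappa)$, and choose $u\ge\rho$ with $\kappa u\ge z_0$ and $D\ge(H+2)m$. □

We now pass from one scale to the next. Let $(u,\rho,m)$ be a scale, and let $n=2^{dJ}$ satisfy $\rho^5\le n\le D$. Put

$$\rho'=20\cdot2^d\rho,\qquad W'=\frac{nu}{10},\qquad u'=\frac{W'}{20\rho'^2},\qquad m'=\lceil e^{2\rho u}\rceil. \tag{3.6}$$

Since $n\ge\rho^5$, we have $u'\ge20W$. Thus $D'=e^{u'/20}\ge e^W$, and $(u',\rho',m')$ is a scale.

Let $G'$ be a network with strengths in $[u',W']$. In a *refinement* $G$ of $G'$, each vertex $v$ is replaced by $n_v$ *units*. For a gate, $n_v=n$. For a coin, $n_v$ is the least power of $2^d$ with $n_vW\ge10u_v$, so that

$$2^d\le n_v\le n,\qquad 10u_v\le n_vW\le10\cdot2^du_v. \tag{3.7}$$

A unit contains two coins $K_0,K_1$ with rest values $0,1$, a gate $Z$ called the *latch*, and a relay reading $Z$ called the *buffer*. The latch reads itself and both coins.

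- If $v$ is a gate, both coins have strength $u$. The latch has a fourth input $Y$, and its function is $(Z\wedge K_1)\vee(Z\wedge Y)\vee(K_0\wedge Y)$.
- If $v$ is a coin with rest value $c$, then $K_c$ has strength $W$ and $K_{1-c}$ has strength $3\rho u$. The latch computes the majority of $Z,K_0,K_1$.

Each gate $v$ of $G'$ also receives its own acyclic circuit of gates, its *wiring*. For each input $w$ of $v$, the wiring contains a *voter* that reads the buffers of $w$. For both values of $i$, the voter returns $i$ whenever at least three quarters of these buffers have value $i$. The wiring applies $F_v$ to the outputs of the voters and delivers the result to the input $Y$ of every latch of $v$.

Finally, every edge is subdivided by at least one relay, and each loop by exactly one. Relays on the edges inside a unit belong to that unit. The others belong to the corresponding wiring.

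**LEMMA 3.2.** *There are constants $\Gamma$ and $H$, depending only on $d$, with the following property. If $G'$ is placed with side $\ell$, then it has a refinement that is a network placed with side at most $\Gamma n^{1/d}\ell$. In this refinement each unit has at most $H-2$ vertices and each wiring at most $n^2$.*

PROOF. Replace the sites of $G'$ by the corresponding cubes of side $2^{J+1}$ that tile $[0,2^{J+1}\ell]^d$. An integer has *rank* $j\le J$ if it is an odd multiple of $2^j$. A point has rank $j$ if all its coordinates do. The ranked points of a cube form a tree: the root is the centre, and the children of a point $p$ of rank $j\ge1$ are $p+2^{j-1}\{\pm1\}^d$.

If $n_w=2^{dk}$, put the units of $w$ at the rank 0 descendants of one point $p_w$ of rank $k$ in the cube of $w$. To construct a voter, let $\mu(p)$ at rank 0 be the value of the buffer at $p$. At rank $j\ge1$, let $\mu(p)$ be the average of $\mu$ over the children, rounded down to a multiple of $1/(8j^2)$. Since $\sum_j1/(8j^2)<1/4$, the bit $1\{\mu(p_w)\ge1/2\}$ has the property required of a voter.

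Represent $\mu(p)$ by the bits $1\{\mu(p)\ge r/(8j^2)\}$, $1\le r\le8j^2$. Such a bit is a disjunction, over the tuples of child values with large enough average, of conjunctions of child bits. It can therefore be computed at $p$ by a number of two-input AND and OR gates and relays that is polynomial in $j$. Trees of relays keep the out-degrees at most two. A buffer needs only one outgoing edge for each outgoing edge of $w$.

Relays carry the voter's output up to the root. The function $F_v$ is computed at the root of the cube of $v$, and relays carry its value down that tree. There are now at most $g_j$ vertices at a point of rank $j$, where $g_j$ is a polynomial in $j$ depending only on $d$. An edge with an end of rank $j$ has length at most $2^{j+1}$.

Colour the vertices of rank $j$ with colours $1,\dots,3^dg_j$ so that distinct vertices of this rank within distance $2^{j+2}$ have different colours. This is possible because the points of rank $j$ form a lattice of spacing $2^{j+1}$.

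Stretch each axis by replacing every integer of rank $j$ by a block of $3^dg_j$ consecutive integers, and deleting the multiples of $2^{J+1}$. The new side is at most $\Gamma2^J\ell$, where $\Gamma=3^d\sum_{j\ge0}2^{-j}g_j<\infty$. Move a vertex at $p$ with colour $c$ to the site whose $k$th coordinate is the $c$th member of the block of $p_k$, for every $k$. Distinct vertices receive distinct sites.

Join the ends of each edge by the lattice path that corrects the coordinates one after another. Put one relay at each site of the path, its ends included. We must bound the number of paths through a site $y$.

Since $d\ge2$, such a path has an end that shares some coordinate $y_k$ with $y$. This coordinate determines the rank $j$ and the colour of that end. Before stretching, the end was within distance $2^{j+1}$ of the point from which $y$ arose. By the choice of colours, the end is therefore determined by $y$ and $k$. A vertex has at most six incident edges, so at most $6d$ paths pass through $y$. Hence $y$ carries at most $\Delta$ vertices.

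A unit has four internal edges, each with at most $d3^dg_0$ relays. We may thus take $H=6+4d3^dg_0$. A wiring lies in the images of $3^d$ adjacent cubes, so it has at most $\Delta(3\Gamma)^dn\le n^2$ vertices. □

Fix a run of $G$ at the scale $(u,\rho,m)$, and fix a sign $i$. In a unit of a gate, $Y$ now denotes the last relay on the edge from the wiring. In a unit of a coin, let $Y$ denote the last relay on the edge from $K_i$. In both cases the latch is driven whenever both members of one of the input pairs

$$\{Z,K_i\},\qquad\{Z,Y\},\qquad\{K_{1-i},Y\} \tag{3.8}$$

are right. Here $Z,K_0,K_1$ stand for the last relays on the corresponding edges.

**LEMMA 3.3.** *Let $s<t$, and suppose that a unit satisfies the following conditions.*

(a) *None of its gates has a fault in $[s-Hm,t]$.*

(b) *The event $A_{K_{1-i}}(s)$ occurs, and $Y$ is right throughout $[s-2m,s]$.*

(c) *For each $r\in[s,t-1]$, either $Y$ is right at $r$ or $K_i$ has no fault in $[r-Hm,r]$.*

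*Then its buffer is right throughout $[s+Hm,t]$. In a unit of a coin, the conditions on $Y$ follow from (a) if $K_i$ has no fault in $[s-Hm,t]$.*

PROOF. By (R1), the last of a chain of $k$ relays is right at $r$ if the source is right and the relays are free of faults throughout $[r-km,r]$. Inside a unit, $k\le H-2$. Together with (R2), this proves the last assertion.

By (R3), the last relay from $K_{1-i}$ is right throughout $[s-2m,s]$. So $Z$ is driven there by (3.8). Suppose $Z$ is driven throughout $[s-2m,r-1]$, where $s<r<t$. Then it is right throughout $[s-m,r]$, and the relay on its loop is right at $r$. By (c) and (3.8), $Z$ is driven at $r$.

By induction, $Z$ is driven throughout $[s-2m,t-1]$ and hence right throughout $[s-m,t]$. The chain leading to the buffer gives the conclusion. □

**LEMMA 3.4.** *Put $\tau=n^2m$. Call $v\in G'$ right at $t$ if at least $3n_v/4$ of its buffers are each right throughout $[t-\tau,t]$. This defines a run of $G'$ at the scale $(u',\rho',m')$.*

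PROOF. Let $\omega'_v(t)$ collect the $\omega_w(t)$ for all $w$ in the units and the wiring of $v$. These elements are independent. Every event defined below for $v$ at $t$ depends only on $\omega'_v(s)$ with $t-e^W\le s\le t$, and $e^W\le D'$.

We use the bounds $n,Hm\le D$, $\tau\le D^3$ and $m'\ge D^{40}$. We also use that a set of $k$ steps contains at least $k/(2D)$ steps that are pairwise more than $D$ apart. Events of the old run attached to such steps are independent.

*Proof of (R1).* Let $N$ be the set of steps in $[t-m'-\tau,t]$ at which some gate in the wiring of $v$ has a fault. A union bound over $n$ separated steps gives

$$P(|N|>2nD)\le(2m'n^2e^{-W})^n\le e^{-nu}. \tag{3.9}$$

Let $T$ be the set of $r\in[t-m',t]$ for which $[r-\tau,r]$ meets $N$. If $|N|\le2nD$, then $|T|\le D^6$.

We claim that if $v$ is driven at $r\in[t-m',t]\setminus T$, then every $Y$ in its units is right at $r$. For $r<0$ this holds because $Y$ is itself driven at all negative steps. For $r\ge0$, assign $i$ to the buffers that are right throughout $[r-\tau,r]$ and $1-i$ to the others, and evaluate the wiring. Every $Y$ receives the value $i$. By monotonicity and induction on $k$, a gate of depth $k$ that receives the value $i$ is right throughout $[r-\tau+km,r]$. The depth is at most $n^2$, which proves the claim.

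Call a unit *bad* if one of the following holds.

1. One of its gates has a fault in $[t-m',t]$.
2. The coin $K_i$ has a fault in $[r-Hm,r]$ for some $r\in T$.
3. The event $A_{K_{1-i}}(s)$ fails for every $s\in[t-m'+Hm,t-m'/2]$ with $[s-2m,s]\cap T=\emptyset$.

Condition on the random elements of the wiring, and suppose $|N|\le2nD$. The units are then bad independently. At least $m'/4$ steps qualify in item 3. So each unit is bad with probability at most

$$H(m'+1)e^{-W}+D^8e^{-u}+\exp\{-e^{-\rho u}m'/(8D)\}\le e^{-u/2}.$$

Declare a fault of $v$ at $t$ if $|N|>2nD$ or if more than $n/4$ units are bad. By (3.9), its probability is at most

$$e^{-nu}+2^ne^{-nu/8}\le e^{-nu/10}=e^{-W'}.$$

Suppose there is no such fault and $v$ is driven throughout $[t-m',t-1]$. By the claim, Lemma 3.3 applies to each unit that is not bad, with some $s\le t-m'/2$. Since $s+Hm\le t-\tau$, the vertex $v$ is right at $t$.

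*Proof of (R2).* Here $K_i$ has strength $W$ and $K_{1-i}$ has strength $3\rho u$. Put $M=\lceil e^{6\rho^2u}\rceil$. Call a unit bad if $K_i$ or one of its gates has a fault in $[t-M,t]$, or if $A_{K_{1-i}}(s)$ fails for all $s\in[t-M+Hm,t-M/2]$. Units are bad independently, each with probability at most

$$H(M+1)e^{-W}+\exp\{-e^{-3\rho^2u}M/(8D)\}\le e^{-W/2}.$$

Declare a fault if more than $n_v/4$ units are bad. By (3.7), this has probability at most $2^{n_v}e^{-n_vW/8}\le e^{-u_v}$. Otherwise $v$ is right at $t$ by Lemma 3.3.

*Proof of (R3).* Now $K_i$ has strength $3\rho u$ and $K_{1-i}$ has strength $W$. Put $s=t-Hm'-\tau-Hm$. Require in every unit that $A_{K_{1-i}}(s)$ occurs, and that neither $K_i$ nor any gate has a fault in $[s-Hm,t]$. By Lemma 3.3, $v$ is then right throughout $[t-Hm',t]$.

In a single unit, the probability of such a fault is at most $2H^2m'e^{-3\rho u}\le1/2$. By independence and (3.7), the required event has probability at least

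$$(e^{-\rho W}/2)^{n_v}\ge e^{-2\rho Wn_v}\ge e^{-\rho'u_v}.\qquad\square$$

PROOF OF THEOREM 3.1. Let $(u_0,\rho_0,m_0)$ and $\kappa$ be given by Lemma 3.1, and put $V_0=\Delta\kappa W_0$. We define further scales and volumes as long as

$$L^d\ge(2\Gamma)^d\rho_k^5V_k. \tag{3.10}$$

Let $n_k$ be the largest power of $2^d$ not exceeding $\min\{D_k,\ L^d/(\Gamma^dV_k)\}$. By (3.3) and (3.10), $n_k\ge\rho_k^5$. Define scale $k+1$ by (3.6), and put $V_{k+1}=\Gamma^dn_kV_k\le L^d$. Let $k_*$ be the first index at which (3.10) fails. For large $L$ we have $k_*\ge1$. By (3.6),

$$\frac{W_{k+1}}{V_{k+1}}=\frac1{200\Gamma^d\rho_k^2}\,\frac{W_k}{V_k},\qquad\rho_k=(20\cdot2^d)^k\rho_0. \tag{3.11}$$

If the second term of the minimum is the smaller one, then $V_{k+1}>2^{-d}L^d$ and the procedure stops. Hence for $k\le k_*-2$ we have $n_k\ge2^{-d}D_k$, which gives $u_{k+1}\ge e^{u_k/30}$. On the other hand, $u_k\le W_k\le L^dW_0/V_0$. It follows that $k_*\le\log^*L+O(1)$. From (3.11) and the failure of (3.10) at $k_*$, we conclude that $W_*=W_{k_*}$ satisfies

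$$W_*\ge L^de^{-C_2(\log^*L)^2}, \tag{3.12}$$

where $C_2$ depends only on $d,b_0,b_1$.

Let $G_{k_*}$ consist of a single relay $v_*$ that reads itself. For $k=k_*-1,\dots,0$, let $G_k$ be the refinement of $G_{k+1}$ given by Lemma 3.2 for scale $k$ and $n=n_k$. Then $G_0$ is placed with a side $\ell$ satisfying $V_0\ell^d\le L^d$.

Replace each site by a cube of volume $V_0$, and choose the cells of its vertices inside that cube. The intensity (3.4) on $[0,L]^d$ then has range $R=2\sqrt d\,V_0^{1/d}$, which does not depend on $L$. Lemmas 3.1 and 3.4 give runs of $G_0,\dots,G_{k_*}$.

For $v\in G_0$ put $f_v=\sigma_v$. For $v\in G_{k+1}$, let $f_v$ be the indicator that $f_w=1$ for more than half of the buffers $w$ of $v$. These are increasing functions of the numbers of points in the cells. By induction, if $v$ is right at $t$ for the sign $i$, then $f_v(X^i)=i$ throughout step $t$. Put $f=f_{v_*}$.

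Let $E_t$ be the event that $v_*$ has a fault at step $t$ for at least one sign. The relay $v_*$ is driven at negative steps and whenever it is right. So if none of $E_0,\dots,E_t$ occurs, then by (R1) it is right at all these steps for both signs. Since always $f(X^1)\ge f(X^0)$, we obtain for real $s\ge0$

$$\Pi_1Q_sf-\Pi_0Q_sf\ge P\bigl(\text{none of }E_0,\dots,E_{\lfloor s/h\rfloor}\text{ occurs}\bigr).$$

We use the Lovász local lemma (Alon and Spencer (2008), Lemma 5.1.1) in the following form. Suppose each of $N$ events is independent of the family of all but at most $k$ of the others, and has probability at most $y(1-y)^k$ for some $y\in(0,1)$. Then none of them occurs with probability at least $(1-y)^N$.

Here $P(E_t)\le2e^{-W_*}$ and $k\le2D_{k_*}$, so we may take $y=4e^{-W_*}$. With $\varepsilon=8e^{-W_*}/h$, this gives

$$\Pi_1Q_sf-\Pi_0Q_sf\ge(1-4e^{-W_*})^{s/h+1}\ge e^{-\varepsilon(s+1)}. \tag{3.13}$$

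Finally put $g=Q_sf-Q_sf(0)$. By attractiveness, $g$ is increasing and $0\le g\le1$. The Cauchy–Schwarz inequality and the domination of $\Pi_0$ by $\nu$ give

$$(\Pi_1g)^2\le\Pi_0\bigl[(d\Pi_1/d\Pi_0)^2\bigr]\,\Pi_0(g^2)\le e^{\eta^2L^d/b_0}\,\nu(g).$$

Since $\Pi_1g$ is at least the left side of (3.13),

$$\nu(f)-Q_sf(0)=\nu(g)\ge e^{-\eta^2L^d/b_0}e^{-2\varepsilon(s+1)}. \tag{3.14}$$

Thus $\lambda(b)\le2\varepsilon$. By (3.12), $2\varepsilon\le\varepsilon_L$ for $C=C_2+1$ and large $L$. This proves (3.1), and (3.13) proves (3.2). □

PROOF OF THEOREM 3.2. Take the network $G_0$ constructed above with $cL$ in place of $L$, where $c>0$ is a small constant. It has no loops, and its coins have only three possible strengths.

Give the vertices at each site distinct labels from $\{1,\dots,\Delta\}$. The *type* of a vertex records its label, its site modulo 2, its function or its rest value and strength, and the label and relative site of each of its inputs. Number all possible types $1,\dots,q$, where $q$ does not depend on $L$. The two ends of an edge have different types.

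Let $z_k$ be the cell volume used above for type $k$. Take the new cell to be a cube of volume $z_k$, except that a coin with rest value 1 receives a cube of volume $z_kb_1/b_0$. Let $l$ be the largest possible side of these cubes. Centre the cell of a vertex of type $k$ at the site $y$ at

$$p(y,k)=3l(2^{q+2}y+2^ke_1),$$

where $e_1$ is the first unit vector. The cells are disjoint, and their union $S$ lies in $[0,L]^d$ if $c$ is small enough. A difference $p(y',k')-p(y,k)$ with $k\ne k'$ determines $k$, $k'$ and $y'-y$.

Consider a gate type $k$ and its $j$th input, with relative site $y_j$. Put $\sigma_{kj}(x)=1$ if, for some type $k'\ne k$ having the label prescribed for that input, $x$ has at least $\theta z_{k'}$ points in the closed cube of side $2l$ centred at $p(y_j,k')-p(0,k)$. Otherwise put $\sigma_{kj}(x)=0$. Let $\phi(x)=b_1$ if $F_k(\sigma_{k1}(x),\sigma_{k2}(x),\dots)=1$ for some gate type $k$, and let $\phi(x)=b_0$ otherwise. Then $\phi$ is increasing, has finite range, and does not depend on $L$.

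Let $\xi$ lie in the cell of $v$. All centres belong to $3l\mathbb Z^d$. So the translate by $\xi$ of the cube indexed by $(k,j,k')$ meets $S$ only if $v$ has type $k$ and its $j$th input has type $k'$. In that case it meets $S$ exactly in the cell of that input.

Since $F_k(0,\dots,0)=0$, the total birth rate in each cell is the same function of the cell counts as in (3.4). Started from $0$, the cell counts therefore have the same law as before. Hence the lower bound (3.14) on $\nu(f)-Q_sf(0)$ remains valid, with $f$ regarded as a function of these counts. This gives (3.1) with a larger $C$. □
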